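# The price of depth: a universal law for the multitasking capacity of layered networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that shares connections among many tasks can run only some of them at once. Alon et al. (2017) measured this cost by the multitasking capacity, and left open whether it keeps deteriorating as layers are added. We settle this question. The best capacity of an $r$-layer network of degree $d$ is $\Theta(d^{-1+1/r})$, with constants independent of both $r$ and $d$. At any fixed depth, one more layer therefore costs a power of $d$. When $r\gg\log d$, the optimum is $(1+o(1))/d$, and fully connected modules attain it. More generally, for arbitrary degrees between consecutive layers, a water-filling formula gives the optimal capacity up to absolute constants. At fixed depth the same exponents are attained at every width above $d^{1+o(1)}$, whereas width $O(d)$ forces an unbounded loss.

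## 1 Introduction

**Background.** Shared representations let a neural system support many tasks with few units, but they cause interference when tasks run together [1–3]. Alon et al. [4] gave this tradeoff a worst-case formulation. A task is a path from the input layer to the output layer. The *multitasking capacity* is the fraction of any family of disjoint tasks that is guaranteed to run without cross-talk.

For two layers of degree $d$, they proved an upper bound of $9/\sqrt d$. Their constructions give $\Omega(\log d/d)$ for general task sets, and $\Omega(1/\sqrt{d\log d})$ for task sets that occupy every unit. Later work addressed computational hardness and small task sets, again with two layers [5].

For $r$ layers, they proved an upper bound of $e(er/d)^{1-1/r}$ [4, Theorem 3.9]. They conjectured that interference worsens from $r$ to $r+1$ layers for $r>2$, and stated this as an open problem [4, §1.1]. Upper bounds alone cannot decide it. One needs $r$-layer networks that outperform *every* network with $r+1$ layers. For $r\ge3$, we know of no earlier construction that improves on the trivial order $1/d$ by a power of $d$.

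**Our contribution.** We determine how capacity depends on depth. Specifically, we prove:

1. Matching upper and lower bounds, up to absolute constants, for every depth and every sequence of degrees;
2. The conjectured depth hierarchy, with a gap of $\Theta(d^{1/(r(r+1))})$ between $r$ and $r+1$ layers;
3. Saturation at logarithmic depth, with the exact leading constant beyond that scale;
4. The same hierarchy at nearly linear width, and a proof that linear width cannot be optimal at fixed depth.

## 2 Setup

**Networks and tasks.** A network $G$ of width $n$ has $r=L+1\ge2$ layers $V_0,\dots,V_L$, each with $n$ vertices. Its $\ell$-th *stage* is a simple $d_\ell$-regular bipartite graph between $V_{\ell-1}$ and $V_\ell$, where $d_\ell\ge1$. There are no other edges. We call $\mathbf d=(d_1,\dots,d_L)$ the *profile*. The deep networks of [4] have all degrees equal.

A *task* is a path $(v_0,\dots,v_L)$ with $v_\ell\in V_\ell$. A *task set* is a family of vertex-disjoint tasks. Two of its tasks *interfere* if an edge joins a vertex of one to a vertex of the other. A subfamily is *induced* if no two of its tasks interfere. For a single stage, this is an induced matching.

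**Measure of capacity.** Let $\iota(T)$ be the largest size of an induced subfamily of a task set $T$. The capacity of $G$ and the optimal capacity of a profile are

$$
\alpha(G)=\min_{T\ne\emptyset}\frac{\iota(T)}{|T|},\qquad 
\alpha^*(\mathbf d)=\sup_G\alpha(G).
$$

The supremum is over networks of profile $\mathbf d$ and any width. We write $\alpha_r^*(d)$ when all $r-1$ degrees equal $d$.

**The effective degree.** Our bounds are governed by one number.

**Definition 1.** The *effective degree* of $\mathbf d$ is

$$
m=\max_{I\subseteq\{1,\dots,L\}}\Big(\prod_{\ell\in I}d_\ell\Big)^{1/(|I|+1)}. \tag{1}
$$

The definition says that $\max_I\prod_{\ell\in I}(d_\ell/m)=m$. Thus $m\ge1$ is the unique solution of the water-filling equation

$$
\prod_{\ell=1}^L\max\{1,d_\ell/m\}=m. \tag{2}
$$

For equal degrees, $m=d^{1-1/r}$.

## 3 Theoretical results

We begin with a limit that holds for every wiring.

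**Theorem 1 (Capacity limit).** *There is an absolute constant $C$ such that every profile satisfies $\alpha^*(\mathbf d)\le C/m$. Moreover, if $h$ stages have degree greater than $m$, then*

$$
\alpha^*(\mathbf d)\le(1+o(1))\,\frac{e^{1/(h+1)}}{m}
$$

*as $m\to\infty$, uniformly over depths and profiles.*

*Proof.* See Appendix A.2. ∎

The proof refines the counting argument of [4]. It samples tasks with the marking procedure of Cohen and Wajc [6], which avoids a factor growing with depth. Our main result is that this limit can be reached.

**Theorem 2 (Optimal networks).** *For every profile there is an explicit network with the following property. Every task set has a random induced subfamily that contains each of its tasks with probability at least $1/(288m)$. In particular,*

$$
\alpha^*(\mathbf d)\ge\frac1{288\,m}.
$$

*Proof.* See Appendix A.3. ∎

The guarantee applies to each task separately, so time-sharing serves all tasks at a rate of the optimal order.

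The intuition is simplest for equal degrees. We wire the network so that restricting to half of its vertices can switch off all but a random fraction $p$ of the edges. A task survives with probability about $p^{r-1}$. An interference requires both another surviving task and a surviving connecting edge, which has probability about $p^r$. The choice $p\approx d^{-1/r}$ therefore leaves a constant number of conflicts per stage. Resolving these greedily would lose a factor $r$, which we avoid with a weighted selection process.

**Corollary 1 (Depth hierarchy).** *With absolute implied constants, for all $r\ge2$ and $d\ge1$,*

$$
\alpha_r^*(d)=\Theta\big(d^{-1+1/r}\big),\qquad
\frac{\alpha_r^*(d)}{\alpha_{r+1}^*(d)}=\Theta\big(d^{1/(r(r+1))}\big).
$$

*If $d\to\infty$ and $r/\ln d\to\infty$, then $\alpha_r^*(d)=(1+o(1))/d$.*

*Proof.* The first two claims follow from Theorems 1 and 2. For the last, Theorem 1 gives $\alpha_r^*(d)\le(1+o(1))(ed)^{1/r}/d$. Conversely, a task set in the fully connected network of width $d$ has at most $d$ tasks, so this network has capacity at least $1/d$. ∎

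The question in [4] is raised for fixed $r$ and task sets of size exactly $n$. The answer is the same under that convention, with constants depending on $r$. Indeed, Theorem 2 covers task sets of every size, and the upper bound $e(er/d)^{1-1/r}$ of [4] is proved for size $n$.

As $d$ grows, three ranges of depth emerge.

**Shallow regime.** If $r=o(\sqrt{\log d})$, each new layer reduces the optimal capacity by an unbounded factor. The successive orders are $d^{-1/2},d^{-2/3},d^{-3/4},\dots$

**Intermediate regime.** If $r=\Omega(\sqrt{\log d})$ and $r=o(\log d)$, one new layer costs only a bounded factor. Good wiring still beats $1/d$ by an unbounded factor.

**Deep regime.** If $r=\Omega(\log d)$, the optimum is $\Theta(1/d)$. Once $r\gg\log d$, disjoint fully connected modules are optimal even in the leading constant.

**The effect of unequal degrees.** Up to absolute constants, the order of the stages is irrelevant. By (2), inserting any number of stages of degree at most $m$ leaves $m$ unchanged, while a stage of larger degree increases it. For example, with two stages and $d_1\ge d_2$,

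$$
\alpha^*(d_1,d_2)=\Theta\Big(\min\big\{d_1^{-1/2},(d_1d_2)^{-1/3}\big\}\Big).
$$

The sparser stage begins to matter when its degree passes $\sqrt{d_1}$.

## 4 Networks of moderate width

The networks of Theorem 2 are very wide. The hierarchy is already present when the width is only slightly larger than the degree.

**Theorem 3 (Nearly linear width).** *For each $L$ there is a constant $C_L$ with the following property. Let $d=\max_\ell d_\ell\ge2$ and $E=\exp\big(C_L(\ln d)^{2/3}\big)$. For every integer $n\ge Ed$, some network of profile $\mathbf d$ and width $n$ has capacity at least $1/(Em)$.*

*Proof.* See Appendix A.4. ∎

For fixed $r$ and $\varepsilon>0$, the best capacity with equal degrees is therefore $d^{-1+1/r+o(1)}$ at every width $n\ge d^{1+\varepsilon}$. To come within a constant factor of the optimum, however, the ratio of width to degree must diverge.

**Proposition 1 (Linear width).** *Fix $r\ge2$ and $K\ge1$. As $d\to\infty$, networks with $r$ layers, equal degrees $d$ and width at most $Kd$ satisfy, uniformly, $\alpha(G)=o(d^{-1+1/r})$.*

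*Proof.* See Appendix A.5. ∎

## 5 Discussion

The optimal multitasking capacity of a regular layered network is the reciprocal of its effective degree, up to absolute constants. This confirms that interference worsens with depth at a given degree, and identifies the depth at which the deterioration stops.

The comparison reverses if the number of available tasks is held fixed. Each input starts $D=\prod_\ell d_\ell$ tasks. By (1), $m\ge D^{1/r}$, with equality for equal degrees. Spreading the same number of tasks evenly over more stages thus gives capacity $\Theta(D^{-1/r})$, which improves with depth.

**Limitations.** The model treats interference as all-or-nothing and uses layers of equal width. The results describe the best wiring and do not show that learning finds it. The leading constant is determined only when $r\gg\log d$.

**Future work.** It remains to determine (1) the leading constant at fixed depth; (2) the smallest width that allows capacity $\Omega(1/m)$; and (3) the corresponding law for layers of unequal widths.

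## A Appendix

### A.1 Technical details

Let $\delta(x)=\sqrt{\ln(ex)/x}$, which is decreasing for $x\ge1$. The procedure and size estimate in the next lemma follow [6]. Part (a) is the further property that we need.

**Lemma 1.** *Every $d$-regular bipartite graph with $n$ vertices on each side has a random matching $M$ such that*

*(a) $\mathbb P(F\subseteq M)\le d^{-|F|}$ for every induced matching $F$;*

*(b) $\mathbb E(n-|M|)\le n\delta(d)/2$.*

*Proof.* Process the left vertices $u_1,\dots,u_n$ in order. Every right vertex is *free* until it is marked. Let $\rho_t(v)$ be the number of neighbors of $v$ among $u_t,\dots,u_n$. At step $t$, for the free neighbors $v$ of $u_t$, put

$$
x_v=\frac1{\rho_t(v)},\qquad X_t=\sum_vx_v,\qquad y_v=\frac{x_v}{\max\{1,X_t\}}.
$$

Choose at most one of these neighbors, taking $v$ with probability $y_v$. Match it to $u_t$ and mark it. Then mark each unchosen free neighbor $v$ independently with probability $(x_v-y_v)/(1-y_v)$.

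Given the past, a set $U$ of free neighbors stays free with probability

$$
\Big(1-\sum_{v\in U}y_v\Big)\prod_{v\in U}\frac{1-x_v}{1-y_v}
\le\prod_{v\in U}\Big(1-\frac1{\rho_t(v)}\Big), \tag{3}
$$

with equality if $|U|=1$. If some $v\in U$ has $y_v=1$, both the probability and the bound are zero.

(a) Before step $t$, call an edge of $F$ *pending* if its left end is unprocessed. Define

$$
\Phi_t=\mathbf 1[\text{all nonpending edges of }F\text{ are in }M]
\prod_{uv\text{ pending}}\frac{\mathbf 1[v\text{ is free}]}{\rho_t(v)}.
$$

If $u_t$ is not an endpoint of $F$, then (3) shows that the conditional mean of $\Phi_{t+1}$ is at most $\Phi_t$. If $u_tv\in F$, then $u_t$ is adjacent to no other right endpoint of $F$, because $F$ is induced. The edge $u_tv$ is chosen with probability at most $1/\rho_t(v)$, so the same conclusion holds. Hence

$$
\mathbb P(F\subseteq M)=\mathbb E\Phi_{n+1}\le\Phi_1=d^{-|F|}.
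$$

(b) Multiplying (3) over steps shows that $v$ is free before step $t$ with probability $\rho_t(v)/d$. It also shows that these events are pairwise nonpositively correlated. Thus

$$
\mathbb EX_t=1,\qquad 
\sum_t\operatorname{Var}X_t\le\sum_t\sum_{v\sim u_t}\frac1{d\rho_t(v)}
=\frac nd\sum_{j=1}^d\frac1j\le n\delta(d)^2.
$$

The vertex $u_t$ is unmatched with probability $\mathbb E(1-X_t)_+=\frac12\mathbb E|X_t-1|\le\frac12\sqrt{\operatorname{Var}X_t}$. Sum over $t$ and apply Cauchy–Schwarz. ∎

**Lemma 2.** *For this matching and any set $S$ of $s\ge1$ left vertices, the probability that $M$ covers $S$ by an induced matching is at most $(n/(sd))^s$.*

*Proof.* For $u\in S$, let $U_u$ consist of the vertices whose only neighbor in $S$ is $u$. An induced matching with left endpoint set $S$ must match each $u$ into $U_u$. These sets are disjoint, so there are at most $\prod_u|U_u|\le(n/s)^s$ such matchings. Apply Lemma 1(a). ∎

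### A.2 Proof of Theorem 1

Fix a network $G$ and a nonempty set $I$ of stages. Put $D=\prod_{\ell\in I}d_\ell$ and $\Delta=\sum_{\ell\in I}\delta(d_\ell)$. We first show that, if $\Delta<1$,

$$
\alpha(G)\le\frac{(e/D)^{1/(|I|+1)}}{1-\Delta}. \tag{4}
$$

In the stages of $I$, draw independent matchings from Lemma 1. In each other stage, fix a perfect matching, which exists by Hall's theorem. Let $T$ consist of the complete input–output paths formed by these matchings.

Each unmatched left vertex stops at most one path. Therefore $\mathbb E(n-|T|)\le n\Delta/2$, and $|T|>(1-\Delta)n$ with probability at least $1/2$.

Fix $s$ input vertices and expose the stages in order. For these vertices to start an induced subfamily of $T$, their current positions must be covered by an induced matching at every stage. Lemma 2 and $s!\ge e(s/e)^s$ give

$$
\mathbb P(\iota(T)\ge s)
\le\binom ns\prod_{\ell\in I}\Big(\frac n{sd_\ell}\Big)^s
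\le\frac1e\left[\frac eD\Big(\frac ns\Big)^{|I|+1}\right]^s.
$$

Take $s=\lceil s_0\rceil$, where $s_0=n(e/D)^{1/(|I|+1)}$. Then $\iota(T)<s_0$ with probability at least $1-1/e$. Some outcome satisfies both estimates, which proves (4).

Now let $m$ be large and put $h_0=\lceil m^{1/4}\rceil$. By (2), the $h$ degrees exceeding $m$ have product $m^{h+1}$, and $h\ge1$. Let $I$ consist of $\min\{h,h_0\}$ of these stages. Then $\Delta\le h_0\delta(m)=o(1)$.

If $h\le h_0$, the numerator in (4) equals $e^{1/(h+1)}/m$. Otherwise $D\ge m^{h_0}$, and the numerator is at most

$$
\frac{(em)^{1/(h_0+1)}}m=\frac{1+o(1)}m.
$$

The error bounds depend only on $m$, proving the asymptotic claim. For bounded $m$, the bound $C/m$ follows from $\alpha(G)\le1$. ∎

### A.3 Proof of Theorem 2

#### A.3.1 The network

Let $b=\lceil3m\rceil\le4m$. Call a stage and its edges *heavy* if $d_\ell>b$, and *light* otherwise. Let $g\ge0$ be the number of heavy stages. They divide the layers into $g+1$ consecutive *segments*, numbered $0,\dots,g$.

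Call a network *modular* if the vertices of each segment are partitioned into *blocks* such that:

- each block has exactly $b$ vertices in every layer of its segment;
- every light edge lies inside a block.

Modular networks of profile $\mathbf d$ exist. Choose a width that is a multiple of $b$ and at least $\max_\ell d_\ell$. Use circulant bipartite graphs inside the blocks for light stages, and on whole layers for heavy stages.

The *skeleton* is the multigraph whose vertices are the blocks and whose edges are the heavy edges. It has no loops. Two parallel edges count as a cycle of length two.

We use the standard mod-2 covering construction. Given a modular network $B$ with heavy edge set $H$, define $\widehat B$ on the vertices $(v,z)$, where $v\in V(B)$ and $z\in\mathbb F_2^H$. For every label $z$:

- a light edge $uv$ gives the edge $(u,z)(v,z)$;
- a heavy edge $f=uv$ gives the edge $(u,z)(v,z+\mathbf 1_f)$, said to have *type* $f$.

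The network $\widehat B$ has the same profile. It is modular, with blocks $C\times\{z\}$ for the blocks $C$ of $B$.

The projection between skeletons is bijective on the edges at each vertex. Paths and cycles therefore project to nonbacktracking walks. A closed nonbacktracking walk of positive length cannot lie in a forest. A projected cycle also uses every edge an even number of times, since its label returns to the starting value. Consequently, this operation at least doubles the girth of the skeleton.

Iterate it to obtain a modular network $B$ whose skeleton has girth greater than $3g+3$. Our network is $G=\widehat B$. Its skeleton also has girth greater than $3g+3$, and it has the following property:

**(∗)** In a connected subgraph of the skeleton of $G$ with at most $2g+1$ edges, all edges have different types.

Indeed, two edges of one type would give two distinct blocks with the same projection. A path between them would project to a closed nonbacktracking walk of length at most $2g+1$, contradicting the girth of the skeleton of $B$.

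#### A.3.2 Contacts between tasks

Fix a task set $T$ in $G$. A *bridge* is a heavy edge whose endpoints lie on two different tasks of $T$. A *contact* is a block or a bridge. A task *belongs* to a contact if it passes through the block, or contains an endpoint of the bridge.

Each task belongs to $g+1$ blocks, and to at most $2d_\ell$ bridges in heavy stage $\ell$. A block contains at most $b$ tasks. Any two interfering tasks share a contact.

**Lemma 3.** *The incidence graph of tasks and contacts has no cycle of length four or six.*

*Proof.* Suppose a cycle has $j\in\{2,3\}$ tasks, $x$ bridges and $j-x$ blocks. Each task traces a skeleton path with $g$ edges. Since tasks are vertex-disjoint in $G$, these paths are edge-disjoint and contain no bridge.

The union of these paths and the $x$ bridges has $jg+x$ edges. Each of the $j-x$ blocks lies on at least two paths, so the union has at most $j(g+1)-(j-x)=jg+x$ vertices. It thus contains a cycle of length at most $3g+3$, a contradiction. ∎

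#### A.3.3 Switching off bridges

This step uses a parity device related to constructions of large induced matchings in grids and cubes [7, 8].

Choose a random set $J$ of types, including each type of heavy stage $\ell$ independently with probability $p_\ell=b/d_\ell$. A task is *eligible* if all its heavy edges have types in $J$. By (1), this has probability

$$
\pi=\prod_{\ell\text{ heavy}}p_\ell\ge\frac{b^g}{m^{g+1}}\ge\frac{3^{g+1}}b. \tag{5}
$$

Call a contact *live* if it is a block, or a bridge whose type is in $J$.

Suppose we have selected eligible tasks, no two of which share a live contact. Draw an independent uniform bit $\sigma$ and put $\chi(z)=\sum_{f\in J}z_f\pmod 2$. Retain the selected tasks whose initial label satisfies $\chi(z)=\sigma$.

In segment $i$, every retained task has a label with $\chi(z)=\sigma+i\pmod2$. A bridge between retained tasks must therefore change $\chi$. Its type would be in $J$, which is excluded. The retained tasks share no contact, so they form an induced family.

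Each selected task is retained with probability $1/2$. It remains to select every task with probability at least $1/(36b)$.

#### A.3.4 Selecting tasks

We adapt the weight process and change of measure used by Martinsson [9] for triangle-free graphs. Here blocks create cliques of conflicts, which require an additional estimate. Set

$$
a=\frac1{12b},\qquad\theta=\frac1{8(g+1)}.
$$

Give each contact $C$ an initial weight $W_C=1$. Process the tasks in a fixed order. Let $t_P$ be the step at which $P$ is processed, and let $W_C(t)$ be the weight just before step $t$. Define

$$
Z_P=\frac a\pi\mathbf 1[P\text{ eligible}]\prod_{C\ni P}W_C(t_P),
\qquad q_P=Z_P\mathbf 1[Z_P\le\theta].
$$

Select $P$ with probability $q_P$. If it is selected, set the weights of its live contacts to zero. Otherwise divide those weights by $1-q_P$.

Selected tasks are eligible and share no live contact. Each individual weight is a martingale, with $J$ revealed at the start.

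Fix $P$ and a contact $C\ni P$. For a task $Q\in C$ preceding $P$, put

$$
\omega_Q=\frac a\pi\mathbf 1[Q\text{ eligible}]
\prod_{C'\ni Q,\ C'\ne C}W_{C'}(t_Q).
$$

**Lemma 4.** *For any set $\mathcal A$ of tasks in $C$ preceding $P$,*

$$
\mathbb E\Big[Z_P\mathbf 1[C\text{ live}]\prod_{Q\in\mathcal A}\omega_Q\Big]
=a^{1+|\mathcal A|}\,\mathbb P(C\text{ live}).
$$

*Proof.* Each weight in the product comes from one task of $\mathcal A\cup\{P\}$, which we call its owner. The contacts that appear are distinct, by Lemma 3. Follow the product through time, freezing each weight just before its owner is processed.

When a task $S$ is processed, at most one unfrozen factor can change. To see this, suppose $S$ belongs to two unfrozen contacts $C_1,C_2$. Their owners differ from $S$.

- If the owners coincide, that task and $S$ share two contacts.
- If the owners differ and, say, $C_2=C$, then $S$ and the owner of $C_1$ share both $C$ and $C_1$.
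- Otherwise, $S$ and the two owners form a six-cycle with $C_1,C,C_2$.

Each case contradicts Lemma 3. The product is therefore a martingale.

Initially all weights equal one. Apply (∗) to each pair of tasks in $\mathcal A\cup\{P\}$, together with $C$. It shows that their eligibility events and the event that $C$ is live depend on disjoint sets of types. These events are independent, which gives the stated expectation. ∎

Taking $C$ to be a block and $\mathcal A=\emptyset$ gives $\mathbb EZ_P=a$. Let $\widetilde{\mathbb P}$ be the probability measure with density $Z_P/a$. Then

$$
\mathbb P(P\text{ selected})=a\,\widetilde{\mathbb P}(Z_P\le\theta). \tag{6}
$$

Under $\widetilde{\mathbb P}$, no earlier task in a live contact of $P$ has been selected. The weights of the contacts of $P$ are thus at least one up to time $t_P$. For $C\ni P$, put $\lambda_C=1-1/W_C(t_P)$. Telescoping over the tasks $Q\in C$ preceding $P$ gives

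$$
\lambda_C=\mathbf 1[C\text{ live}]\sum_Q\frac{q_Q}{W_C(t_Q)}
\le\mathbf 1[C\text{ live}]\sum_Q\min\{\omega_Q,\theta\}. \tag{7}
$$

*Individual contacts.* A bridge has only one other task, so $\lambda_C\le\theta<1/2$. For a block, use $2^{\min\{x,1\}}\le1+x$ for $x\ge0$. Expanding the product and applying Lemma 4 yields

$$
\widetilde{\mathbb E}\,2^{\lambda_C/\theta}
\le\widetilde{\mathbb E}\prod_Q(1+\omega_Q/\theta)
\le(1+a/\theta)^b\le e^{1/(12\theta)}.
$$

Since $\frac12\ln2-\frac1{12}>\frac14$, Markov's inequality gives $\widetilde{\mathbb P}(\lambda_C>1/2)\le e^{-2(g+1)}$. The probability that this happens for any of the $g+1$ blocks of $P$ is at most $e^{-2}<1/6$.

*All contacts together.* By (7) and Lemma 4,

$$
\widetilde{\mathbb E}\sum_{C\ni P}\lambda_C
\le a\Big((g+1)b+\sum_{\ell\text{ heavy}}2d_\ell p_\ell\Big)
=\frac{3g+1}{12}\le\frac{g+1}4.
$$

Hence the sum exceeds $(g+1)/2$ with probability at most $1/2$.

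With $\widetilde{\mathbb P}$-probability at least $1/3$, neither exceptional event occurs. In that case, (5) and the inequality $(1-x)^{-1}\le4^x$ on $[0,1/2]$ give

$$
Z_P\le\frac a\pi\,2^{g+1}
\le\frac1{12}\Big(\frac23\Big)^{g+1}
\le\frac1{12(g+1)}\le\theta.
$$

By (6), $P$ is selected with probability at least $a/3=1/(36b)$. It is retained with probability at least $1/(72b)\ge1/(288m)$. Summing over $P$ gives $\iota(T)\ge|T|/(288m)$. ∎

### A.4 Proof of Theorem 3

We combine random vertex labels with the sphere argument of Behrend [10], whose use for induced matchings goes back to [11, 12]. Implied constants in this proof depend only on $L$.

Let $\lambda=\ln(2d)$, $\tau=\lambda^{2/3}$ and $A=\lceil e^{\lambda^{1/3}}\rceil$. Let $N_\ell$ be the least integer such that

$$
M_\ell:=A^{N_\ell}\ge8Le^\tau\max\{1,d_\ell/m\}.
$$

Put

$$
M=\prod_\ell M_\ell,\qquad K=1+A^2\max_\ell N_\ell,\qquad R=\lceil2(L+2)\lambda^{1/3}\rceil.
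$$

Then $N_\ell=O(\tau)$ and $(K+1)^R=e^{O(\tau)}$. By (2), $m\le M\le me^{O(\tau)}$. It follows that

$$
\beta:=\sum_\ell\frac{2d_\ell}{M_\ell M}\le\frac{e^{-\tau}}4.
$$

**Random labels.** Take any network $B$ of profile $\mathbf d$ and width $w\in[d,2d]$. For $j\le R$ and $\ell\le L$, choose independent uniformly random maps

$$
\varphi_{j\ell}:V_{\ell-1}\to\{1,\dots,A\}^{N_\ell},\qquad
\psi_{j\ell}:V_\ell\to\{1,\dots,A\}^{N_\ell}.
$$

The *$j$-signature* of a task is the list $\big(\varphi_{j\ell}(v_{\ell-1})+\psi_{j\ell}(v_\ell)\big)_{\ell\le L}$. Two disjoint tasks *$j$-clash* if their $j$-signatures agree and, at some stage $\ell$ where they interfere, their values of $\varphi_{j\ell}$ also agree.

Fix $j$ and a task set of size $k$. Reveal its labels one task at a time. These labels are independent, since the tasks are disjoint. The current task interferes at stage $\ell$ with at most $2d_\ell$ earlier tasks. A clash with a specified one prescribes one $\varphi$-value and, given all its $\varphi$-values, all $L$ of its $\psi$-values. Its conditional probability of clashing with an earlier task is therefore at most $\beta$.

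The probability that at least $k/2$ tasks clash with an earlier one is at most $2^k\beta^{k/2}\le e^{-\tau k/2}$. The probability that this happens for every $j$ is at most $(2d)^{-(L+2)k}$.

There are at most $(2d)^{(L+1)k}$ task sets of size $k$, and $\sum_{k\ge1}(2d)^{-k}<1$. We can thus fix the labels so that every task set has, for some $j$, a subfamily of at least half its size with no $j$-clash.

**The network.** For $\kappa\in\{K,K+1\}$, replace each vertex $v$ by the vertices $(v,z)$ with $z\in\mathbb Z_\kappa^R$. An edge $uv$ of stage $\ell$ gives the edges $(u,z)(v,z+c(uv))$, where

$$
c_j(uv)=\|\varphi_{j\ell}(u)-\psi_{j\ell}(v)\|_2^2\pmod\kappa.
$$

This network has profile $\mathbf d$ and width $w\kappa^R$. Given a task set in it, pass to subfamilies in three steps.

1. Keep a fraction at least $\kappa^{-R(L+1)}$ with the same sequence $(z_0,\dots,z_L)$. These tasks project bijectively to a task set of $B$.
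2. Keep at least half of them so that, for some $j$, no two $j$-clash.
3. Keep those with the most common $j$-signature. There are at most $2^{\sum_\ell N_\ell}M$ signatures.

The remaining fraction is at least $e^{-O(\tau)}/m$. We claim that these tasks are induced.

Suppose two of them use the base edges $uv$ and $u'v'$ at stage $\ell$, and are joined by an edge above $uv'$. Step 1 gives $c(uv)=c(u'v')=c(uv')$. Write $x,x'$ for the $\varphi_{j\ell}$-labels of $u,u'$, and $y,y'$ for the $\psi_{j\ell}$-labels of $v,v'$. All squared distances are smaller than $K$. Together with step 3, this gives

$$
\|x-y\|_2=\|x'-y'\|_2=\|x-y'\|_2,\qquad x+y=x'+y'.
$$

Thus $xy$ and $x'y'$ are diameters of the same sphere, possibly of radius zero, and $y'$ is antipodal to $x$. Hence $y'=y$ and $x'=x$. The two tasks $j$-clash, contradicting step 2.

**All widths.** Disjoint unions preserve a common lower bound on capacity. Every integer at least $d$ is a sum of integers in $[d,2d]$. We therefore obtain every width $xK^R+y(K+1)^R$ with integers $x,y\ge d$. Since $K^R$ and $(K+1)^R$ are coprime, these widths include all integers above

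$$
d\big(K^R+(K+1)^R\big)+K^R(K+1)^R=de^{O(\tau)}.
$$

Choosing $C_L$ large enough completes the proof. ∎

### A.5 Proof of Proposition 1

Fix $\xi>0$. Let $\gamma=1/(40K)$, and choose $0<\varepsilon<\gamma/2$ with $50\sqrt\varepsilon\le\xi^r/2$. Constants below may depend on $r,K,\xi$, and $d$ is taken sufficiently large.

A pair of vertex sets $(X,Y)$ is *$\varepsilon$-regular* if passing to subsets of relative sizes at least $\varepsilon$ changes its edge density by at most $\varepsilon$. The regularity lemma [13] partitions $V_0$ and $V_1$ into a bounded number of parts so that the irregular pairs satisfy $\sum|X||Y|\le\varepsilon n^2$. Call a pair, and its edges, *good* if it is $\varepsilon$-regular and has density at least $\gamma$. At most $2\gamma n^2$ edges of the first stage are not good.

**Counting induced matchings.** Let $s$ be the least even integer at least $\xi nd^{-1+1/r}$. Since $d\le n\le Kd$, we have $s/\ln n\to\infty$. Let $F$ be an induced matching of the first stage consisting of $s$ good edges. We confine its vertices by a greedy argument in the style of [14].

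For each good pair $(X,Y)$, start with $Y'=Y$. While $|Y'|\ge\varepsilon|Y|$ and some endpoint of $F$ in $X$ has at least $\gamma|Y'|/2$ neighbors in $Y'$, record that endpoint and delete its neighbors from $Y'$. This stops after $O(1)$ steps, in one of two ways.

- If $|Y'|<\varepsilon|Y|$, then $Y'$ contains all endpoints of $F$ in $Y$ except the partners of recorded vertices.
- Otherwise, the vertices of $X$ with fewer than $\gamma|Y'|/2$ neighbors in $Y'$ include all endpoints of $F$ in $X$. By regularity, there are fewer than $\varepsilon|X|$ such vertices.

Thus one part of each good pair receives a small confining set. Keep one such set for each part that receives any, and let $Z$ be their union. Then $|Z|\le2\varepsilon n$, and all but $O(1)$ edges of $F$ meet $Z$. The recorded vertices determine $Z$, so it has at most $n^{O(1)}\le2^s$ possible values.

An induced matching is determined by its vertex set, and at least $s/2$ vertices of $F$ lie in $Z$. The number of possible $F$ is therefore at most

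$$
2^s\binom{\lfloor2\varepsilon n\rfloor}{s/2}\binom{2n}{3s/2}
\le(50\sqrt\varepsilon)^s(n/s)^{2s}. \tag{8}
$$

**A difficult task set.** Draw $T$ as in Appendix A.2, with $I$ containing all stages. Delete the tasks whose first edge is not good, obtaining $T'$. By Lemma 1,

$$
\mathbb E(n-|T'|)\le2\gamma n^2/d+o(n)\le n/20+o(n).
$$

Hence $|T'|\ge n/2$ with probability at least $3/4$. Use (8) and Lemma 1(a) for the first stage, and Lemma 2 for the others. This gives

$$
\mathbb P(\iota(T')\ge s)
\le\Big[50\sqrt\varepsilon\,(n/s)^r d^{-(r-1)}\Big]^s\le2^{-s}.
$$

Some outcome has $|T'|\ge n/2$ and $\iota(T')<s$. Consequently,

$$
\alpha(G)\le 2s/n=(2\xi+o(1))\,d^{-1+1/r}.
$$

Since $\xi>0$ was arbitrary, the proposition follows. ∎
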